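# The rank-one tensor channel: capacity region, efficient codes and a conditional computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study communication through a single noisy rank-one tensor of order $p$. Each of $p$ transmitters chooses a unit vector, the receiver sees their outer product in white Gaussian noise, and the dimensions grow proportionally. We determine the capacity region, with a strong converse. For matrices, codes of polynomial complexity achieve the whole region at every signal-to-noise ratio (SNR) $\lambda$. For $p\ge3$ they do so at low SNR, and come within $O(\lambda^{-1/(p-2)})$ of it at high SNR. Our main result is a converse for arbitrary codes: above the detection threshold, every code close to the sum capacity yields an algorithm for tensor PCA at constant SNR. If that problem requires exponential complexity for $p\ge 3$, as is conjectured, then so does approaching capacity. For receivers limited to a small linear number of tensor–vector contractions, the gap is unconditional and has order exactly $\lambda^{-1/(p-2)}$ at high SNR.

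## I. Introduction

The fundamental limits of recovering a rank-one matrix or tensor from a noisy copy are now well understood. When the factors have independent entries, the mutual information is given by a replica-symmetric formula [2]–[4]. Luneau, Macris and Barbier [1] asked what happens when the entries are dependent, and proved such a formula for a nonsymmetric matrix with factors uniform on spheres. Later work covers broad classes of priors and all tensor orders [5]–[7]. Orders three and higher appear to be computationally harder. Estimation becomes possible at constant SNR, but all known algorithms then take exponential time [8]–[11].

An extreme form of dependence arises when the factors are codewords. This is the case in tensor-based modulation [12]. It is also the case in noncoherent fading channels [13], [14], where one factor is sent and the other is the unknown channel. Two questions follow. *At which rates can one communicate through a rank-one tensor? Can a well-chosen code remove the computational obstruction?*

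Experience suggests a positive answer to the second question. On a fixed memoryless channel, concatenated codes approach capacity in polynomial time [15]. Moreover, a code designer may insert pilots or algebraic structure, so hardness for one prior seems to say little about a prior of our choosing.

We show that the answer depends on the order. The spherical mutual informations are the faces of a capacity region, and for matrices the whole region is efficiently achievable. For higher orders, the hardness of the spherical problem is inherited by *every* code that comes close to capacity. For general receivers this conclusion rests on the conjectured exponential hardness of tensor PCA, which we do not prove. For receivers that use few contractions it needs no hypothesis. We know of no earlier result that derives a gap to capacity, for all codes, from the hardness of a planted estimation problem.

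Several ingredients come from earlier work.

- The capacity region follows by information-spectrum arguments [16] from the formulas of [1] and [7].
- The codes combine rate splitting [17], concatenation [15], and Gaussian conditioning along orthogonal increments [18], [19]. Interleaving estimation with decoding is known to achieve capacity on linear channels [20], [21], and was studied for noncoherent channels by the replica method in [22].
- The converse starts from the principle that a good code imitates the optimal output distribution [23], [24]. The bound for contractions adapts the likelihood-ratio method of [25].

Section II gives the model and the results. Sections III–V contain the proofs, with three technical lemmas deferred to the appendices. Section VI discusses what remains open.

## II. Problem setting and main results

Fix $p\ge2$ and $\lambda>0$. Let $n_s/n\to\alpha_s\in(0,\infty)$ for $s\in[p]$, and write $\alpha_{\min},\alpha_{\max}$ for the extreme values. Transmitter $s$ sends a unit vector $x_s\in\mathbb R^{n_s}$. With $x^\otimes=x_1\otimes\cdots\otimes x_p$, the receiver observes

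$$Y=\sqrt{\lambda n}\;x^\otimes+Z, \tag{1}$$

where $Z$ has i.i.d. $\mathcal N(0,1)$ entries. The channel is used once. The *spherical model* is (1) with input $X=(X_1,\dots,X_p)$ uniform on the product of the spheres. For $p=2$ it is the model of [1] with $\rho_u=\rho_v=1$, whose SNR parameter is our $\lambda/(\alpha_1\alpha_2)$. Logarithms are natural.

In a code of rates $R=(R_s)$, transmitter $s$ encodes one of at least $e^{nR_s}$ messages. The messages are independent and uniform, and the receiver must recover all of them. The rates are *achievable* if the error probability can be made to vanish as $n\to\infty$. A *joint code* maps a single uniform message to the whole input $x$, so every code is in particular a joint code.

The *cost* of a code is the size of circuits that evaluate its encoders and decoder, with real arithmetic, square roots and comparisons as gates. It accounts for both description length and running time. Algorithms are measured in the same way. They may depend on $n$ and use Gaussian random inputs.

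For a tensor $w\in\bigotimes_{t\ne s}\mathbb R^{n_t}$, let $Y[w]\in\mathbb R^{n_s}$ be the result of contracting $Y$ with $w$. When $w$ has rank one we call this operation a *contraction*. Power iteration and approximate message passing access $Y$ in this way.

### A. Capacity region

For nonempty $S\subseteq[p]$, define

$$C_S=\min_{q\in[0,1)^S}\Big\{\frac\lambda2\Big(1-\prod_{s\in S}q_s\Big)-\sum_{s\in S}\frac{\alpha_s}2\big(q_s+\ln(1-q_s)\big)\Big\},\qquad C=C_{[p]}. \tag{2}$$

For $S=\{s\}$ this equals $\frac{\alpha_s}2\ln(1+\lambda/\alpha_s)$. For $|S|=2$ it is the limit computed in [1].

**Theorem 1.** *The closure of the set of achievable rates is*

$$\mathcal C=\Big\{R\in[0,\infty)^p:\ \sum_{s\in S}R_s\le C_S\ \text{ for all nonempty }S\subseteq[p]\Big\}.$$

*Outside $\mathcal C$ the error probability tends to one. The largest sum rate in $\mathcal C$ is $C$, and joint codes cannot exceed it.*

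### B. Efficient codes

We call $R$ *efficiently achievable* if it is achieved by codes of cost polynomial in $n$, whose decoder accesses $Y$ through a number of contractions independent of $n$.

**Theorem 2.** *Let $R\in\mathcal C$ and $\varepsilon>0$.*

*(i) If $p=2$, or if $p\ge3$ and $\lambda\le\alpha_{\min}$, then the rates $(R_s-\varepsilon)_+$ are efficiently achievable.*

*(ii) If $p\ge3$ and $\lambda\ge p\,2^p\alpha_{\max}$, then the rates*

$$\Big(R_s-\frac{\alpha_s}2\ln\frac1{1-\eta}-\varepsilon\Big)_+,\qquad \eta=\Big(\frac{2\alpha_{\max}}\lambda\Big)^{1/(p-2)},$$

*are efficiently achievable.*

Part (i) includes matrices with $\lambda\le\sqrt{\alpha_1\alpha_2}$, where spherical inputs cannot be estimated at all [1]. The same construction handles one block of a real Rayleigh fading channel with one transmit antenna, $n_2$ receive antennas and coherence time $n_1$.

**Corollary 1.** *Let $p=2$, and let $x_2\sim\mathcal N(0,I/n_2)$ be unknown to both the transmitter of $x_1$ and the receiver. The supremum of the achievable rates for $x_1$ is*

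$$C_{\{1,2\}}-\frac{\alpha_2}2\ln\Big(1+\frac\lambda{\alpha_2}\Big),$$

*and every smaller nonnegative rate is efficiently achievable.*

### C. The computational gap

Taking $q=0$ in (2) gives $C\le\lambda/2$. The inequality is strict exactly when $\lambda$ exceeds the detection threshold

$$\lambda_c=\inf_{q\in(0,1)^p}\frac{-\sum_s\alpha_s\big(q_s+\ln(1-q_s)\big)}{\prod_sq_s}.$$

For $\lambda>\lambda_c$ we set $\gamma=1-2C/\lambda\in(0,1)$. By *tensor PCA at SNR $\lambda'$* we mean the problem of distinguishing the spherical model with parameter $\lambda'$ from pure noise, with vanishing error probability.

**Theorem 3.** *Let $\lambda'>\lambda>\lambda_c$. There are constants $K,\delta_0>0$ with the following property. Suppose that $0<\delta<\delta_0$, and that joint codes for SNR $\lambda$ have at least $e^{n(C-\delta)}$ messages, vanishing error probability and cost $T_n$. Then tensor PCA at SNR $\lambda'$ can be solved at cost*

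$$\mathrm{poly}(n)\,T_n\,e^{K\delta n}.$$

*When the signal $X$ is present, the algorithm also returns unit vectors $\hat x$ with $\langle\hat x^\otimes,X^\otimes\rangle\ge\gamma/8$, with probability tending to one.*

**Hypothesis H($\lambda'$).** *There is $c>0$ such that tensor PCA at SNR $\lambda'$ cannot be solved at cost $e^{cn}$.*

For $p\ge3$ the hypothesis is expected to hold at every fixed $\lambda'$. It matches the best known algorithms [9], [10] and the prediction of the low-degree method [11]. For $p=2$ and $\lambda'>\lambda_c$ it is false, because the top singular value detects the signal. Taking $\delta<\min\{\delta_0,c/(K+2)\}$ in Theorem 3 gives our main conclusion.

**Corollary 2.** *Let $p\ge3$ and $\lambda>\lambda_c$, and assume H($\lambda'$) for some $\lambda'>\lambda$. Then there is $\delta>0$ such that no sequence of joint codes with vanishing error probability has both at least $e^{n(C-\delta)}$ messages and cost at most $e^{\delta n}$.*

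The next result needs no hypothesis. It allows unlimited computation and restricts only the access to $Y$.

**Theorem 4.** *Let $p\ge3$ and $\lambda>\lambda_c$, and put*

$$u=\min\Big\{\frac\gamma8,\ \Big(\frac{\alpha_{\min}}{16p\lambda}\Big)^{1/(p-2)}\Big\}.$$

*Consider joint codes with $M$ messages and vanishing error probability, whose decoder accesses $Y$ through at most $\alpha_{\min}un/5$ adaptively chosen contractions. Then*

$$\limsup_{n\to\infty}\frac{\ln M}n\le C-\frac{\alpha_{\min}u}{32}.$$

As $\lambda\to\infty$ we have $C=O(\ln\lambda)$, so $\gamma\to1$. Theorems 2(ii) and 4 therefore show that, for these receivers, the gap to the sum capacity has order exactly $\lambda^{-1/(p-2)}$.

## III. Proof of Theorem 1

Let $P_x$ be the law of $Y$ given the input $x$. Let $P^*_{x_{S^c}}$ be its average over uniform inputs in $S$, and define

$$\iota_S(x,y)=\ln\frac{dP_x}{dP^*_{x_{S^c}}}(y).$$

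For $S=[p]$ we write $P^*$ and $\iota$. The following lemma is proved in Appendix A.

**Lemma 1.** *For $Y\sim P_x$, the law of $\iota_S(x,Y)$ does not depend on $x$. Its variance is at most $4\lambda n$, and its mean is $I(X_S;Y\mid X_{S^c})=n(C_S+o(1))$.*

*Converse.* Fix the messages outside $S$. Let $m$ range over the $M$ message tuples of $S$, with inputs $x^m$ and disjoint decoding sets $D_m$. For $\varepsilon>0$,

$$P_{x^m}(D_m)\le P_{x^m}\big(\iota_S(x^m,Y)>n(C_S+\varepsilon)\big)+e^{n(C_S+\varepsilon)}P^*_{x_{S^c}}(D_m).$$

By Lemma 1, the average success probability is at most $o(1)+e^{n(C_S+\varepsilon)}/M$, uniformly in the fixed messages. It vanishes if $\sum_{s\in S}R_s>C_S+\varepsilon$. For $S=[p]$ the argument also applies to joint codes.

*Achievability.* Draw all codewords independently and uniformly. The decoder looks for a unique tuple with $\iota_S(x,Y)>n(C_S-\varepsilon)$ for every nonempty $S$. The transmitted tuple passes with probability $1-o(1)$.

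If a tuple $x'$ differs from the transmitted one exactly on $S$, then $\mathbb E\,e^{\iota_S(x',Y)}=1$. It therefore passes with probability at most $e^{-n(C_S-\varepsilon)}$. A union bound concludes the argument when $\sum_{s\in S}R_s<C_S-\varepsilon$ for all $S$.

Finally, the inputs $X_s$ are independent, so $S\mapsto I(X_S;Y\mid X_{S^c})$ is nondecreasing and submodular. Hence $\mathcal C$ is a polymatroid and contains a point of sum rate $C$. ∎

## IV. Proof of Theorem 2

Each transmitter superposes many layers. The receiver alternates between estimating the undecoded part of the signal and decoding the next layer. A vector $b\in[0,1]^p$ records the powers that remain undecoded.

### A. The potential and its fixed points

Define

$$h_s(q)=\frac\lambda{\alpha_s}\prod_{t\ne s}q_t,\qquad \mathsf T_b(q)_s=1-\frac{b_s}{1+b_sh_s(q)},$$

$$G(b)=\min_{z\in(0,1]^p}\Big\{\frac\lambda2\Big(1-\prod_s(1-b_sz_s)\Big)+\sum_s\frac{\alpha_s}2(z_s-1-\ln z_s)\Big\}.$$

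The function $G$ is nondecreasing, with $G(0)=0$ and $G(\mathbf 1_S)=C_S$. Take a minimizer for $(1-\eta)\mathbf 1_S$, multiply its coordinates in $S$ by $1-\eta$, and use it as a test point for $\mathbf 1_S$. This gives

$$G\big((1-\eta)\mathbf 1_S\big)\ge C_S-\sum_{s\in S}\frac{\alpha_s}2\ln\frac1{1-\eta}. \tag{3}$$

Every minimizer is stationary, since the partial derivative in $z_s$ is nonnegative at $z_s=1$. Thus $z_s=1/(1+b_sh_s(q))$ with $q_s=1-b_sz_s$, and $q$ is a fixed point of $\mathsf T_b$.

On a compact set of vectors $b$ for which this fixed point is unique, it is a continuous function $q(b)$. Danskin's theorem then gives

$$\partial_sG(b)=\frac{\alpha_s}2\,\frac{h_s(q(b))}{1+b_sh_s(q(b))}. \tag{4}$$

**Lemma 2.** *The map $\mathsf T_b$ has a unique fixed point in $[0,1]^p$ in each of the following cases:*

*(a) $p=2$ and $b_1<1$;*

*(b) $\lambda\le\alpha_{\min}$ and $b\in[0,1)^p$;*

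*(c) $p,\lambda,\eta$ are as in Theorem 2(ii) and $b\in[0,1-\eta]^p$.*

The proof is in Appendix B.

### B. Layered codes

Each layer uses a code for the ordinary Gaussian channel that tolerates small, arbitrary perturbations. It is constructed in Appendix C.

**Lemma 3.** *Let $\pi,\sigma^2>0$ and $0<r<\frac12\ln(1+\pi/\sigma^2)$. There is a random code of length $m$, with at least $e^{rm}$ messages and polynomial cost, in which every codeword has law $\mathcal N(0,\pi I/m)$. It has the following property. Let $c$ encode a message chosen independently of the code, and let $e\sim\mathcal N(0,\sigma^2I/m)$ be independent of both. Let $e'$ be any random vector with $\|e'\|\to0$ in probability. Then the message is recovered from $c+e+e'$ with probability tending to one.*

**Proposition 1.** *Let $b^{[0]}\ge b^{[1]}\ge\cdots\ge b^{[L]}$ be points of $[0,1]^p$ at which the fixed point is unique, and let $h^{[\ell]}=h(q(b^{[\ell]}))$. Put*

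$$\bar R_s=\frac{\alpha_s}2\sum_{\ell=1}^L\ln\frac{1+b_s^{[\ell-1]}h_s^{[\ell-1]}}{1+b_s^{[\ell]}h_s^{[\ell-1]}}. \tag{5}$$

*For every $\varepsilon>0$, the rates $(\bar R_s-\varepsilon)_+$ are efficiently achievable. This remains true if a transmitter with $b_s^{[L]}=1$ sends an unknown $\mathcal N(0,I/n_s)$ vector instead.*

*Proof.* **Encoder.** Let $\tilde x_s$ be the sum of the following independent vectors:

- a Gaussian pilot of power $1-b_s^{[0]}$, known to the decoder;
- for each $\ell\in[L]$, a codeword from Lemma 3 of power $b_s^{[\ell-1]}-b_s^{[\ell]}$;
- a Gaussian remainder of power $b_s^{[L]}$, which is never decoded.

Here a vector of power $\pi$ has law $\mathcal N(0,\pi I/n_s)$. A layer whose term in (5) is zero carries no message and is known to the decoder. The transmitter sends $x_s=\tilde x_s/\|\tilde x_s\|$. We only use that $\|x_s-\tilde x_s\|\to0$ in probability, which also covers the last assertion of the proposition.

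**Decoder.** In round $k\ge0$ the decoder holds the sum $d_s^k$ of the pilot and the decoded layers, and a statistic $y_s^k\in\mathbb R^{n_s}$. It also holds deterministic vectors $b^k$ and $h^k$. Initially $y^0=0$, $h^0=0$ and $b^0=b^{[0]}$. It computes

$$q_s^k=1-\frac{b_s^k}{1+b_s^kh_s^k},\qquad m_s^k=d_s^k+\frac{b_s^k}{1+b_s^kh_s^k}\,(y_s^k-h_s^kd_s^k),$$

and sets $h^{k+1}=h(q^k)$ and $\Delta^k=h^{k+1}-h^k$.

Let $V_s^k=\mathrm{span}(m_s^0,\dots,m_s^k)$, and let $\Pi_s^k$ be the projection onto its orthogonal complement. If $\Delta_s^k=0$, the statistic $y_s$ is unchanged. Otherwise, apply Gram–Schmidt to the tensors $\bigotimes_{t\ne s}m_t^j$, over the rounds $j\le k$ with $\Delta_s^j>0$. Call the last unit tensor $w_s^k$, and set

$$y_s^{k+1}=y_s^k+\sqrt{\Delta_s^k/n_s}\;\Pi_s^kY[w_s^k]+\Delta_s^k\,m_s^k. \tag{6}$$

This needs one new contraction per mode and round. If Gram–Schmidt degenerates, the decoder declares an error.

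The sequence $b^k$ will be nonincreasing, so $q^k$ and $h^k$ are nondecreasing by induction. While $b^k$ stays at $b^{[\ell-1]}$, we have $q^{k+1}=\mathsf T_{b^{[\ell-1]}}(q^k)$, and $h^k$ converges to $h^{[\ell-1]}$. Once $h^{k+1}$ is within a prescribed tolerance of this limit, the decoder decodes layer $\ell$ of each transmitter from $y_s^{k+1}/h_s^{k+1}-d_s^k$. It adds that layer to $d_s$ and sets $b^{k+1}=b^{[\ell]}$. The number of rounds does not depend on $n$.

**The noise is fresh.** Step (6) uses only the projection of $Y$ onto the subspace

$$E_s^k=(V_s^k)^\perp\otimes w_s^k,$$

where the first factor lies in mode $s$. These subspaces are pairwise orthogonal. For equal modes this holds because the $w_s^k$ are orthonormal. For $t\ne s$ and $j\le k$, it holds because the mode-$s$ factor of $E_t^j$ lies in $V_s^j\subseteq V_s^k$.

Each $E_s^k$ is determined by the codebooks and the projections used in earlier rounds. Consequently

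$$\Pi_s^kZ[w_s^k]/\sqrt{n_s}=\Pi_s^k\xi_s^k,$$

where the $\xi_s^k\sim\mathcal N(0,I/n_s)$ are independent of each other, of the codebooks and messages, and of the earlier rounds. To define $\xi_s^k$ fully, we complete it with independent Gaussian noise in the unused directions.

**Comparison with a linear channel.** Define

$$\tilde y_s^k=h_s^k\tilde x_s+\sum_{j<k}\sqrt{\Delta_s^j}\,\xi_s^j.$$

We prove by induction that $\|y_s^k-\tilde y_s^k\|\to0$ in probability, and that the layers decoded so far are correct with probability tending to one.

Assume this up to round $k$. For $j\le k$, the vector $m_s^j$ is then within $o(1)$ of the conditional mean of $\tilde x_s$ given the layers known in round $j$ and $\tilde y_s^1,\dots,\tilde y_s^j$. These conditional means form a martingale, and their coordinates are i.i.d. Gaussian sequences. The law of large numbers gives

$$\langle m_s^i,m_s^j\rangle\to q_s^{\min(i,j)},\qquad\langle m_s^j,x_s\rangle\to q_s^j\qquad(i,j\le k). \tag{7}$$

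If $q_s^j=0$, then $m_s^j=0$. If $q_s^j=q_s^{j-1}$, then $m_s^j=m_s^{j-1}$ exactly. After removing such vectors, the limiting Gram matrix in (7) is nonsingular. Since $\langle x_s-m_s^k,m_s^j\rangle\to0$ for all $j\le k$, it follows that

$$\Pi_s^kx_s=x_s-m_s^k+o(1).$$

The tensors $\bigotimes_{t\ne s}m_t^j$ satisfy the analogue of (7), with $q_s^j$ replaced by $\prod_{t\ne s}q_t^j=\alpha_sh_s^{j+1}/\lambda$. These numbers are positive and strictly increasing over the rounds with $\Delta_s^j>0$. The Gram–Schmidt residual is therefore, up to $o(1)$, the last tensor minus the previous one, if there is a previous one. Hence

$$\Big\langle w_s^k,\bigotimes_{t\ne s}x_t\Big\rangle\to\sqrt{\alpha_s\Delta_s^k/\lambda}.$$

Also $\|\Pi_s^k\xi_s^k-\xi_s^k\|\to0$, because $V_s^k$ has bounded dimension. Substituting these limits in (6) gives

$$y_s^{k+1}-y_s^k=\Delta_s^k\tilde x_s+\sqrt{\Delta_s^k}\,\xi_s^k+o(1),$$

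which is the first induction claim.

If layer $\ell$ is decoded in this round, its decoder sees the codeword, plus independent Gaussian noise of power $b_s^{[\ell]}+1/h_s^{k+1}$, plus a perturbation of norm $o(1)$. By Lemma 3, it succeeds at any rate below

$$\frac{\alpha_s}2\ln\frac{1+b_s^{[\ell-1]}h_s^{k+1}}{1+b_s^{[\ell]}h_s^{k+1}}.$$

This completes the induction. Choosing the tolerance small gives the rates claimed. Finally, fix a realization of the random code whose error probability is at most the average. ∎

### C. Reaching every point of the region

The channel is used once, so we cannot time-share between codes. We vary the decoding schedule instead.

Let $\eta$ be arbitrarily small in case (i), and as stated in case (ii). Put $\beta=1-\eta$. By Lemma 2, formula (4) holds on $[0,\beta]^p$. Given $R\in\mathcal C$, define

$$R_s^*=\Big(R_s-\frac{\alpha_s}2\ln\frac1\beta\Big)_+.$$

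Apply (3) to $\{s\in S:R_s^*>0\}$ and use the monotonicity of $G$. This gives

$$\sum_{s\in S}R_s^*\le G(\beta\mathbf 1_S)\qquad\text{for all }S. \tag{8}$$

For $\tau\in[0,p]^p$, let $b^\tau_s(t)$ equal $\beta$ for $t\le\tau_s$, equal $0$ for $t\ge\tau_s+1$, and be linear in between. Set

$$R_s(\tau)=\beta\int_{\tau_s}^{\tau_s+1}\partial_sG(b^\tau(t))\,dt.$$

This is continuous in $\tau$. By (4), the sums (5) along finer and finer discretizations of $b^\tau$ converge to $R_s(\tau)$. It therefore suffices to find $\tau$ with $R(\tau)\ge R^*$.

Suppose $\tau_s\ge\tau_t+1$ whenever $s\in S$ and $t\notin S$. Then the path passes through $\beta\mathbf 1_S$, and

$$\sum_{s\in S}R_s(\tau)=G(\beta\mathbf 1_S). \tag{9}$$

By Brouwer's theorem, the map that sends $\tau$ to the projection of $\tau+R^*-R(\tau)$ onto $[0,p]^p$ has a fixed point. At this point, $\tau_s>0$ implies $R_s(\tau)\le R_s^*$, and $\tau_s<p$ implies $R_s(\tau)\ge R_s^*$.

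Assume that $R_s(\tau)<R_s^*$ for some $s$, so that $\tau_s=p$. The other $p-1$ coordinates cut $[0,p]$ into at most $p$ intervals. One of them, say $[a,a']$, has length at least one. Let $S=\{t:\tau_t\ge a'\}$. This set contains $s$, satisfies (9), and has $\tau_t>0$ for all its members. Hence

$$G(\beta\mathbf 1_S)=\sum_{t\in S}R_t(\tau)<\sum_{t\in S}R_t^*,$$

which contradicts (8). Theorem 2 follows. ∎

### D. Proof of Corollary 1

Apply Proposition 1 with $b_2\equiv1$ and $b_1$ decreasing from $\beta<1$ to $0$. By Lemma 2(a) and (4), rates up to $G(\beta,1)-G(0,1)$ are efficiently achievable. This quantity tends to $C_{\{1,2\}}-C_{\{2\}}$ as $\beta\to1$.

For the converse, let $\bar P$ be the output law under a uniform input $X_1$. By rotation invariance, the divergence of the output law given $x_1$ from $\bar P$ equals $I(X_1;Y)$ for every unit vector $x_1$. This bounds the mutual information of any code. Moreover,

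$$I(X_1;Y)=I(X_1,x_2;Y)-\frac{n_2}2\ln\Big(1+\frac{\lambda n}{n_2}\Big).$$

The first term is $n(C_{\{1,2\}}+o(1))$, by Lemma 1 and inequality (11) of Appendix A. Fano's inequality concludes the proof. ∎

## V. Proofs of Theorems 3 and 4

Fix a joint code with $M$ messages and vanishing error probability. Let $\hat x(y)$ be the codeword of the message decoded from $y$.

### A. Running a decoder on the spherical model

In the spherical model the input is almost surely not a codeword. Nevertheless, the decoder finds a correlated vector with a probability governed by the gap to capacity.

**Proposition 2.** *Let $\lambda>\lambda_c$. In the spherical model,*

$$\mathbb P\big(\langle\hat x(Y)^\otimes,X^\otimes\rangle\ge\gamma/4\big)\ge M\,e^{-n(C+o(1))}.$$

*Proof.* Let $\mu(y)=\mathbb E[X^\otimes\mid Y=y]$ be the spherical posterior mean, so that $\|\mu(y)\|\le1$. Let $I_n=I(X;Y)$. By the I-MMSE relation [26], $I_n$ is concave in $\lambda$ with derivative $\frac n2(1-\mathbb E\|\mu(Y)\|^2)$. It vanishes at $\lambda=0$, so

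$$\mathbb E\langle X^\otimes,\mu(Y)\rangle=\mathbb E\|\mu(Y)\|^2\ge1-\frac{2I_n}{\lambda n}=\gamma-o(1).$$

The map $\mu$ is equivariant under rotations of each mode. The law of $\langle x^\otimes,\mu(Y)\rangle$ under $P_x$ is thus the same for every input $x$, including every codeword. This variable is at most one, so

$$P_x\big(\langle x^\otimes,\mu(Y)\rangle\ge\gamma/2\big)\ge\gamma/2-o(1).$$

For a message $m$ with codeword $x^m$, let $A_m$ be the set of $y$ that are decoded to $m$ and satisfy

$$\langle(x^m)^\otimes,\mu(y)\rangle\ge\gamma/2,\qquad\iota(x^m,y)\le I_n+n^{2/3}.$$

These sets are disjoint. By Lemma 1 and the reliability of the code, the average of $P_{x^m}(A_m)$ over $m$ is at least $\gamma/2-o(1)$. Changing measure on each $A_m$ gives

$$P^*\Big(\bigcup_mA_m\Big)\ge e^{-I_n-n^{2/3}}\sum_mP_{x^m}(A_m)\ge M\,e^{-n(C+o(1))}.$$

For $y\in\bigcup_mA_m$, the spherical posterior mean of $\langle\hat x(y)^\otimes,X^\otimes\rangle$ is at least $\gamma/2$. Its posterior probability of being at least $\gamma/4$ is therefore at least $\gamma/4$. ∎

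### B. Proof of Theorem 3

The probability in Proposition 2 is over the instance, so the good instances could be rare. We amplify it by rerandomizing both the signal and part of the noise.

We use Borell's reverse hypercontractive inequality [27], in the two-function form of [28]. If $Z,Z'$ are standard Gaussian vectors with coordinatewise correlation $\rho\in(0,1)$, and $f,g\ge0$, then

$$\mathbb E f(Z)g(Z')\ge\big(\mathbb Ef(Z)^{1-\rho}\;\mathbb Eg(Z')^{1-\rho}\big)^{1/(1-\rho)}. \tag{10}$$

Set

$$\kappa=\frac{\lambda'-\lambda}2,\qquad\rho=\sqrt{\frac\lambda{\lambda+\kappa}},\qquad K=\frac2{1-\rho},\qquad\delta_0=\frac{\gamma^2\kappa}{1024K},$$

and let $J=\lceil ne^{K\delta n}\rceil$. Given an instance $Y'$, the algorithm proceeds as follows.

1. Draw a standard Gaussian tensor $W$ and take $\theta\in(0,\pi/2)$ with $\sin^2\theta=\kappa/\lambda'$. Form $Y_1=Y'\cos\theta+W\sin\theta$ and $Y_2=Y'\sin\theta-W\cos\theta$. These have independent standard noises $Z_1,Z_2$. If the signal is present, their SNRs are $\lambda+\kappa$ and $\kappa$.
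2. For $j\le J$, draw a fresh Gaussian tensor $W_j$ and a tuple $O_j$ of independent Haar rotations, one per mode. Compute the candidate
$$x^{(j)}=O_j^{-1}\hat x\Big(O_j\big(\rho Y_1+\sqrt{1-\rho^2}\,W_j\big)\Big).$$
3. Return the candidate that maximizes $\langle Y_2,(x^{(j)})^\otimes\rangle$. Declare a signal if the maximum exceeds $\frac\gamma8\sqrt{\kappa n}$.

The cost is $J(T_n+\mathrm{poly}(n))$, as claimed.

Suppose that the signal is present, and condition on $X=x$. Define

$$\varphi(z)=\mathbb P_O\Big(\big\langle\hat x\big(O(\sqrt{\lambda n}\,x^\otimes+z)\big)^\otimes,(Ox)^\otimes\big\rangle\ge\gamma/4\Big).$$

The pair $(Ox,OZ)$ has the law of $(X,Z)$. Proposition 2 therefore gives $\mathbb E\varphi(Z)\ge e^{-n(\delta+o(1))}$.

Given $Z_1$, the trials are independent. Each produces a candidate with overlap $\langle (x^{(j)})^\otimes,x^\otimes\rangle\ge\gamma/4$ with probability

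$$\bar\varphi(Z_1)=\mathbb E\big[\varphi\big(\rho Z_1+\sqrt{1-\rho^2}\,W_1\big)\,\big|\,Z_1\big].$$

Let $B=\{\bar\varphi<e^{-K\delta n}\}$. Apply (10) to $\mathbf 1_B$ and $\varphi$, and use $\varphi^{1-\rho}\ge\varphi$. We obtain

$$e^{-K\delta n}\,\mathbb P(B)\ge\big(\mathbb P(B)\,\mathbb E\varphi\big)^{1/(1-\rho)},$$

and hence

$$\mathbb P(B)^{\rho/(1-\rho)}\le e^{-n(\delta-o(1))/(1-\rho)}\to0.$$

Outside $B$, all $J$ trials fail with probability at most $e^{-n}$. So with probability tending to one, some candidate has overlap at least $\gamma/4$.

Under both hypotheses the candidates are independent of $Z_2$. With probability tending to one,

$$\max_{j\le J}|\langle Z_2,(x^{(j)})^\otimes\rangle|\le2\sqrt{\ln J}\le\frac\gamma{16}\sqrt{\kappa n},$$

where the last inequality uses $\delta<\delta_0$. Under pure noise, the maximum in step 3 is thus at most $\frac\gamma{16}\sqrt{\kappa n}$. With a signal it is at least $\frac{3\gamma}{16}\sqrt{\kappa n}$, and the maximizer has overlap at least $\gamma/8$. ∎

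### C. Proof of Theorem 4

We bound the probability in Proposition 2 from above. Fix the input $x$. Let $V_t$ be the span of the vectors chosen so far in mode $t$, and count the final output $\hat x_t$ as one more choice. Put $u_t=\|P_{V_t}x_t\|^2$, where $P_V$ denotes orthogonal projection onto $V$.

Let $B_x$ be the event that some $u_t$ eventually exceeds $u$. If $\langle\hat x^\otimes,x^\otimes\rangle\ge\gamma/4$, then some $\langle\hat x_t,x_t\rangle^2\ge(\gamma/4)^{2/p}>u$, so $B_x$ occurs.

Stop the decoder when its next choice would make some $u_t$ exceed $u$, before that query is answered. The answers received so far are equivalent to the projection of $Y$ onto an adaptively chosen subspace

$$E\subseteq\sum_sV_1\otimes\cdots\otimes\mathbb R^{n_s}\otimes\cdots\otimes V_p,$$

where the $V_t$ include only the answered queries. Consequently $\nu=\sqrt{\lambda n}\,P_Ex^\otimes$ satisfies

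$$\|\nu\|^2\le\lambda n\sum_s\prod_{t\ne s}u_t\le\lambda np\,u^{p-1}.$$

Let $P_0$ be the law of pure noise. Under $P_0$, each answer reveals independent standard Gaussians in the new directions. The likelihood ratio of the stopped transcript is therefore

$$\mathcal L=\exp\big(\langle\nu,Y\rangle-\|\nu\|^2/2\big).$$

The process $\exp(2\langle\nu,Y\rangle-2\|\nu\|^2)$ is a mean-one martingale under $P_0$, so $\mathbb E_0\mathcal L^2\le e^{\lambda npu^{p-1}}$. By Cauchy–Schwarz,

$$P_x(B_x)\le e^{\lambda npu^{p-1}/2}\,P_0(B_x)^{1/2}.$$

Now average over uniform $x$. Under $P_0$, the final spaces $V_t$ of the unstopped decoder are independent of $x$. For large $n$ their dimensions are at most $n_tu/4$.

Let $V\subseteq\mathbb R^m$ have dimension $k$, and let $v$ be a uniform unit vector. Write a standard Gaussian vector as its norm times $v$. Jensen's inequality then gives

$$\mathbb Ee^{m\|P_Vv\|^2/4}\le\mathbb Ee^{\chi_k^2/4}=2^{k/2}.$$

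For $k\le mu/4$, it follows that $\mathbb P(\|P_Vv\|^2>u)\le e^{-mu/8}$. Since $\lambda pu^{p-2}\le\alpha_{\min}/16$, we obtain

$$\mathbb E\,P_X(B_X)\le e^{\lambda npu^{p-1}/2}\Big(\sum_te^{-n_tu/8}\Big)^{1/2}\le e^{-n(\alpha_{\min}u/32-o(1))}.$$

Comparing this bound with Proposition 2 proves the theorem. ∎

## VI. Conclusion

The spherical model studied in [1] plays two roles in communication. Its mutual information is the capacity, and every code near capacity must have an output close to its output. The second role is what transfers the hardness of tensor PCA to arbitrary codes.

Three questions remain open.

- For $p\ge3$ we have not determined the exact region achievable at polynomial cost. In particular, we do not know whether all of $\mathcal C$ is efficiently achievable when $\alpha_{\min}<\lambda\le\lambda_c$.
- For general receivers, the size of the gap in Corollary 2 depends on the exponent in Hypothesis H. The matching order $\lambda^{-1/(p-2)}$ is proved only for receivers that use few contractions.
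- All results concern a single use of the channel. Whether coding across a growing number of tensors can close the gap, at a cost subexponential in $n$, is not settled by our reduction.

## Appendix A. Proof of Lemma 1

Given $x_{S^c}$, contracting $Y$ with the known factors gives a sufficient statistic. This statistic is the output of channel (1) for the transmitters in $S$, with the same $\lambda$. We may therefore take $S=[p]$, allowing $p=1$.

Rotation invariance shows that the law of $\iota(x,Y)$ does not depend on $x$. Its mean is then $I(X;Y)$. Moreover,

$$\iota(x,Y)=-\ln\mathbb E_{X'}\exp\Big(\sqrt{\lambda n}\,\langle Z,X'^\otimes-x^\otimes\rangle-\frac{\lambda n}2\|X'^\otimes-x^\otimes\|^2\Big)$$

is $2\sqrt{\lambda n}$-Lipschitz in $Z$. The Gaussian Poincaré inequality gives the variance bound.

For the limit we use two known facts. The first is Wasserstein continuity [29]. For random vectors $A,B$ and independent standard Gaussian noise $Z$,

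$$|I(A;A+Z)-I(B;B+Z)|\le\|A-B\|_{L^2}\max\{\|A\|_{L^2},\|B\|_{L^2}\}. \tag{11}$$

Indeed, along $A_t=(1-t)A+tB$ the derivative of the mutual information is $\mathbb E\langle B-A,\,A_t-\mathbb E[A_t\mid A_t+Z]\rangle$.

The second is [7, Theorem 1.1], which we state in the form needed. Let $\mathbf X\in\mathbb R^{N\times p}$ be random with $\|\mathbf X\|_F^2\le Np$, and fix $A\in\mathbb R^{p^p}$. For $t\ge0$ and a positive semidefinite $p\times p$ matrix $h$, observe

$$\sqrt{2t/N^{p-1}}\;\mathbf X^{\otimes p}A+W\qquad\text{and}\qquad\mathbf X\sqrt{2h}+W',$$

with independent standard Gaussian noises. Let $F_N(t,h)$ be $1/N$ times the log-likelihood ratio of these observations against pure noise. Assume that $\mathbb EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$. Assume also that $\mathbb E\sup_D|F_N-\mathbb EF_N|^2\to0$ for every compact set $D$. Then

$$\mathbb EF_N(t,0)\to\sup_{q\succeq0}\inf_{h\succeq0}\big\{\psi(h)-\langle q,h\rangle+t\langle AA^{\mathsf T},q^{\otimes p}\rangle\big\}. \tag{12}$$

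Take $N=\max_sn_s$, and let column $s$ of $\mathbf X$ be $\sqrt N X_s$ padded with zeros. Choose $A=e_1\otimes\cdots\otimes e_p$ and $2tN=\lambda n$. Then

$$\langle AA^{\mathsf T},q^{\otimes p}\rangle=\prod_sq_{ss},\qquad N\,\mathbb EF_N(t,0)=\frac{\lambda n}2-I(X;Y).$$

The dependence of $t$ on $n$ is harmless, since $t$ converges and $\mathbb EF_N$ is uniformly Lipschitz in $t$.

Put $a_s=\alpha_s/\alpha_{\max}$. By (11), we may replace each $X_s$ by an $\mathcal N(0,I/n_s)$ vector when computing $\psi$. This gives the smooth function

$$\psi(h)=\operatorname{Tr}h-\frac12\int_0^1\ln\det\big(I+2\Sigma_v^{1/2}h\Sigma_v^{1/2}\big)\,dv,\qquad\Sigma_v=\operatorname{diag}\big(\mathbf 1_{v\le a_s}/a_s\big).$$

On compact sets, $F_N$ is $O(N^{-1/2})$-Lipschitz in the noises and $O(1)$-Lipschitz in the unit vectors $X_s$. The Gaussian and spherical Poincaré inequalities give $\operatorname{Var}F_N=O(1/N)$. Also, $F_N$ is Lipschitz in $(\sqrt t,\sqrt h)$, with a constant of order

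$$1+N^{-1/2}\Big(\max_x|\langle W,x^\otimes\rangle|+\|W'\|_F\Big),$$

which is bounded in $L^2$. A finite net now gives the required uniform concentration.

Hadamard's inequality gives $\psi(h)\ge\psi(\operatorname{diag}h)$. For diagonal $q$, the infimum in (12) may therefore be restricted to diagonal $h$. For general $q$, restricting to diagonal $h$ gives an upper bound that depends only on $\operatorname{diag}q$. Hence both matrices may be taken diagonal.

Finally,

$$\inf_{h\ge0}\Big\{h-\frac{a_s}2\ln\Big(1+\frac{2h}{a_s}\Big)-qh\Big\}=\frac{a_s}2\big(q+\ln(1-q)\big)$$

for $0\le q<1$, and the infimum is $-\infty$ for $q\ge1$. Multiplying (12) by $N/n\to\alpha_{\max}$ yields $I(X;Y)/n\to C$. ∎

## Appendix B. Proof of Lemma 2

In case (a), eliminating $q_2$ gives $q_1=\phi(q_1)$ for a concave function $\phi$ with $\phi(0)\ge1-b_1>0$. The ratio $\phi(q)/q$ is strictly decreasing, so the solution is unique.

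In the other cases, $\mathsf T_b$ is continuous and order preserving, so it has a least fixed point $q$. Let $q'\ge q$ be another fixed point, and write $h=h(q)$ and $h'=h(q')$. Put $d_t=(q_t'-q_t)/(1-q_t)$ if $b_t>0$, and $d_t=0$ otherwise. Suppose that $d=d_s=\max_td_t>0$. The fixed-point equation reads $1/(1-q_s)=1/b_s+h_s$, so

$$\frac d{1-q_s'}=h_s'-h_s. \tag{13}$$

In case (b), $q_s'\ge1-b_s>0$, so the left side of (13) exceeds $d$. On the other hand, convexity in $d\in[0,1]$ gives

$$h_s'-h_s\le\frac\lambda{\alpha_s}\Big(\prod_{t\ne s}\big(q_t+d(1-q_t)\big)-\prod_{t\ne s}q_t\Big)\le\frac\lambda{\alpha_s}\,d\le d.$$

This is a contradiction.

In case (c), let $\underline q=\min_tq_t\ge\eta$. Then $h_t\ge(\lambda/\alpha_{\max})\underline q^{\,p-1}\ge2\underline q$ for all $t$. Since $q_t\ge h_t/(1+h_t)$, we get $\underline q\ge2\underline q/(1+2\underline q)$, that is, $\underline q\ge1/2$. It follows that $h_t\ge2p$ and $1-q_t\le1/(2p)$. Therefore

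$$h_s'-h_s\le h_s'\sum_{t\ne s}\frac{d(1-q_t)}{q_t'}\le d\,h_s'.$$

The left side of (13) is at least $d(1+h_s')$, which is again a contradiction. ∎

## Appendix C. Proof of Lemma 3

We use concatenation [15] with nearest-neighbor inner decoding [30]. Rescale all vectors by $\sqrt m$, and choose $r<r'<\frac12\ln(1+\pi/\sigma^2)$. Let $Q\in[m,2m)$ be a power of two. Split the coordinates into blocks of length $k=\lceil(\ln Q)/r'\rceil$.

The outer code is a Reed–Solomon code over $\mathbb F_Q$, with one symbol per block and a fixed rate in $(r/r',1)$. For large $m$ it has at least $e^{rm}$ codewords, and it corrects a fixed positive fraction of errors in polynomial time. In each block, assign an independent $\mathcal N(0,\pi I_k)$ word to each field element. Fill the leftover coordinates with independent Gaussians. Each block is decoded to the nearest of its $Q$ words.

Consider one block, with unperturbed output $y$ and an incorrect word $c'$. For $\zeta>0$, a Chernoff bound with parameter $1/(2\sigma^2)$ gives

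$$\mathbb P\big(\|y-c'\|\le(\sigma+4\zeta)\sqrt k\;\big|\;y\big)\le\Big(1+\frac\pi{\sigma^2}\Big)^{-k/2}\exp\Big(\frac{k(\sigma+4\zeta)^2}{2\sigma^2}-\frac{\|y\|^2}{2(\pi+\sigma^2)}\Big).$$

We have $\|y\|^2/k\to\pi+\sigma^2$ in probability, and $Q\le e^{r'k}$. For small fixed $\zeta$, a union bound shows that with probability $1-o(1)$ every incorrect word is farther than $(\sigma+4\zeta)\sqrt k$ from $y$. With probability $1-o(1)$ the correct word is within $(\sigma+\zeta)\sqrt k$.

A block with both properties is decoded correctly under any perturbation of norm at most $\zeta\sqrt k$. By Markov's inequality, all but a vanishing fraction of the blocks have both properties, with probability tending to one. After rescaling, $\|e'\|^2=o(m)$ in probability, so only a vanishing fraction of the blocks receive a larger perturbation. The outer code corrects all the remaining errors. ∎
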